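# On the range of extrapolation for failure probabilities of rough random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira, de Haan and Lin (2005) estimate the probability of a failure set beyond the data, provided that the extreme value indices exceed $-1/2$ and the set is not too remote. We determine how far one can go when $n$ independent copies of a random field on $[0,1]^D$, $D\le3$, are recorded without error, either on a regular grid of about $n^d$ sites or everywhere. We assume polynomial second order conditions on the margins and the dependence, and that the logarithmic spectral process has a suitably integrable density with respect to a Gaussian field of roughness $H\in(0,1)$. The marginal parameters, including the bounded extreme value index, are unknown continuous functions with no prescribed modulus of continuity. For increasing failure sets with probability between $n^{-K}$ and $O(1/n)$ we find the exact exponent of the minimax relative error and the critical value of $K$. With a fixed number of sites, the classical range cannot be enlarged by any power of $n$. For every $d>0$ the range is larger and the restriction to indices above $-1/2$ disappears.

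*Keywords and phrases:* failure probability; finite endpoint; minimax rate; Brown–Resnick process; quadratic variation; function space

## 1 Introduction and results on a grid

Let $X,X_1,\dots,X_n$ be i.i.d. continuous random fields on $\mathbb I=[0,1]^D$, $D\in\{1,2,3\}$. They are recorded on the grid $\mathbb T=\{0,1/N,\dots,1\}^D$, where $N\ge1$ and $N^D=n^{d+o(1)}$, $0\le d<\infty$. A *failure set* is an open set $C\subset\mathbb R^{\mathbb T}$ such that $x\in C$ and $x'\ge x$ imply $x'\in C$. Write $p=P(C)$ for the probability that the recorded field falls in $C$. For which $K\ge1$ can a probability $p=n^{-K}$ be estimated with small relative error?

Ferreira, de Haan and Lin (2005) prove $\hat p/p\to1$ in probability, in $\mathbb R^2$ and in $C[0,1]$. If the smallest extreme value index is $-g<0$ and $k$ upper order statistics are used, they need $(k/(np))^g=o(\sqrt k)$. A bias of order $(k/n)^r$ limits $k$ to $O(n^{2r/(1+2r)})$, so the condition becomes
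$$K<\frac{1+r/g}{1+2r}.\tag{1}$$
This leaves room for $K\ge1$ only if $g<1/2$. The same restriction on the index occurs in the bivariate limit theorems of de Haan and Sinha (1999) and Drees and de Haan (2015). It comes from fitting the margins site by site at rate $\sqrt k$; for such fits to processes see Einmahl and Lin (2006) and Drees, de Haan and Turkman (2018). Dependence is known to help with the margins. Ahmed and Einmahl (2019) gain a constant factor from related variables, and Zhang, Risser, Wehner and O'Brien (2023) find that it improves estimated temperature bounds. We show that it can change the exponent, and by exactly how much.

Fix $g,r>0$, $H\in(0,1)$, a large constant $M$ and an integer $q\ge1$. Let $\mathcal P_q$ be the class of laws of fields $X(s)=G_s(Y(s))$, with $Y$ continuous, that satisfy the following conditions.

1. *(Margins)* $G_s(y)$ is continuous in $(s,y)$ and strictly increasing in $y\in\mathbb R$. For $y\ge0$,
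$$G_s'(y)=A(s)e^{\gamma(s)y}(1+\xi_s(y)),\qquad |\xi_s^{(i)}(y)|\le Me^{-ry}\quad(0\le i\le q),$$
where $A>0$ and $\gamma$ are continuous and $-g\le\gamma\le M$.

2. *(Domain of attraction)* There are a continuous field $V$ and $c_0\in[1/M,M]$ such that the measure $\nu(B)=c_0\int_{\mathbb R}e^{-t}P(t+V\in B)\,dt$ satisfies
$$|e^yP(Y-y\in B)-\nu(B)|\le Me^{-ry}$$
for all $y\ge0$ and all Borel sets $B\subset\{f\in C(\mathbb I):\max f>0\}$.

3. *(Roughness)* The law of $V$ has a density $\pi$ with respect to the law of a centred continuous Gaussian field $W$, and $E\pi(W)^{1+1/M}\le M$. Here $W(0)=0$ and $E(W(u)-W(u'))^2\le M|u-u'|^{2H}$. Put $u^\pm=u\pm(1/N,0,\dots,0)$ and $\Delta_uW=W(u^-)+W(u^+)-2W(u)$. For every $N$, at all grid points where these differences are defined,
$$\operatorname{Var}\Delta_uW\ge\frac{N^{-2H}}M,\qquad|\operatorname{Cov}(\Delta_uW,\Delta_{u'}W)|\le\frac{MN^{-2H}}{(1+N|u-u'|)^{D/2}}.$$

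Thus $\nu$ is the exponent measure on the logarithmic scale. None of $G$, $\pi$ and the covariance of $W$ is known. Since no modulus of continuity is prescribed, the margins at neighbouring grid points may be entirely different. When $\gamma(s)<0$ we write $\theta(s)=G_s(\infty)$ for the endpoint.

Define
$$b=\min\Big\{2r,\frac{2Hd}{2H+D}\Big\},\qquad K^*=\max\Big\{1+\frac b{2g},\ \frac{(1+b)(1+r/g)}{1+2r}\Big\},\tag{2}$$
$$\beta_0=\frac r{1+2r},\qquad\beta(K)=\min\{\beta_0,\ g(K^*-K)\}.$$

The estimator rests on the following observation. The local roughness of $G_s(Y(\cdot))$ at $s$ is proportional to $G_s'(Y(s))$, which is nearly proportional to $\theta(s)-X(s)$. Comparing roughness at two levels therefore locates the endpoint. The obstacle is that the increments of $X$ may consist almost entirely of changes in the margins. We remove these changes using other paths at nearly the same level.

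*Tuning constants.* Let $1\le K<K^*$ and $0<\beta<\beta(K)$. Put $\sigma=\sigma(\kappa)=\min\{r(1-\kappa),(\kappa+b)/2\}$. The larger of the values of $\sigma(\kappa)+g(1-\kappa)$ at $\kappa=0$ and $\kappa=(2r-b)/(1+2r)$ is $gK^*$. Hence we can fix $\kappa\in(0,1)$ with
$$\beta_1:=\min\{\beta_0,\ \sigma-g(K-1+\kappa)\}>\beta.$$
Let $0<\varepsilon<\min(\kappa,\sigma)$ be small, and put
$$k=\lfloor n^\kappa\rfloor,\qquad k_0=\lfloor n^{2\beta_0}\rfloor,\qquad\alpha=(k/n)^r,\qquad\delta=N^{-H}.$$
If $b=0$, take $q=1$. If $b>0$, take an integer $a\ge3$ with $2b/(a+1)\le\varepsilon$, put
$$\eta=n^{-b/(2a+2)},\qquad\omega=\eta^a=n^{-b/2}/\eta,\qquad h=n^{-b/(2H)},\qquad m=\lfloor k\eta^2\rfloor,$$
and take $q\ge a$ such that $\eta^q\le\delta\alpha\omega$ for large $n$.

*Roughness of a cluster* ($b>0$). Fix $s\in\mathbb T$ and let $\mathcal U=\{u\in\mathbb T:u^\pm\in\mathbb T,\ |u-s|\le h\}$. A cluster consists of $2q+2$ paths $X^1,\dots,X^{2q+2}$.

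- Let $P_u$ be the polynomial of degree less than $a$ with $P_u(X^i(u))=X^i(s)$ for $i\le a$. Put $\tilde X^i(u)=P_u(X^i(u))$ for all $i$.
- For $u\in\mathcal U$ consider the points $(\tilde X^i(u),\tilde X^i(u^-)+\tilde X^i(u^+))$. Interpolate those with $i\le q$ by a polynomial of degree less than $q$. Let $e_{ut}$ be the residual of point $t\in\{2q+1,2q+2\}$. Define $e'_{ut}$ in the same way from the points with $q<i\le2q$, and put $Q_t=\sum_{u\in\mathcal U}e_{ut}e'_{ut}$.
- Let $R(x)$ be the value at $x$ of the line through the two points $(X^t(s),\sqrt{Q_t\vee0})$. Put $R(x)=0$ if this is undefined.

*The endpoint.* Let $x_1,x_2,x_3$ be the $4k$-th, $2k$-th and $k$-th largest values at $s$ in the first half of the sample. If $b=0$, let $\lambda$ be the ratio $(x_3-x_2)/(x_2-x_1)$ of Pickands (1975).

If $b>0$, form $m$ clusters for each $j\in\{2,3\}$. The $i$-th member of the $l$-th cluster is the $l$-th path in the second half of the sample with
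$$X(s)\in x_j+\eta(x_j-x_{j-1})\,[2i,2i+1].\tag{3}$$
Let $\hat R_j$ be the midmean of the $m$ values $R(x_j)$, where the midmean of a distribution $F$ is $\mathfrak m(F)=2\int_{1/4}^{3/4}F^{-1}(t)\,dt$. Put $\lambda=\hat R_3/\hat R_2$. In both cases set
$$\hat\theta(s)=\frac{x_3-\lambda x_2}{1-\lambda}.\tag{4}$$

*The failure probability.* Define $x_1^0,x_2^0,x_3^0$ as above with $k_0$ in place of $k$, and let $\tilde\lambda$ be their Pickands ratio. Put
$$\lambda_0=\begin{cases}(\hat\theta(s)-x_3^0)/(\hat\theta(s)-x_2^0)&\text{if }\tilde\lambda\le2^{-\varepsilon},\\ \tilde\lambda&\text{otherwise,}\end{cases}\qquad T_s(x)=x_3^0+\lambda_0(x-x_2^0).$$
Let $T$ apply $T_s$ at each site. Put $\mathcal N_j=\#\{i\le n:T^jX_i\in C\}$, let $J$ be the first $j\ge0$ with $\mathcal N_j\ge k_0$, and define
$$\hat p_n=\frac{\mathcal N_J}{n2^J},\tag{5}$$
with $\hat p_n=0$ if some step is undefined. This last step is the usual one of shifting the sample into the failure set and counting.

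**Theorem 1.1.** *Let $1\le K<K^*$ and $0<\beta<\beta(K)$. If $\varepsilon$ is small enough and $q$ is chosen as above, then*
$$\sup P\big(|\hat p_n/p-1|>n^{-\beta}\big)\to0,$$
*where the supremum is over all laws in $\mathcal P_q$ and all failure sets with $n^{-K}\le p\le M/n$.*

**Theorem 1.2.** *Let $K\ge1$, let $q$ be arbitrary, and let $M$ exceed a constant depending on $D,H,r$. Take the supremum as in Theorem 1.1 and the infimum over all estimators $\check p$.*

*(i) If $K\le K^*$ and $\beta>\beta(K)$, then $\liminf_n\inf\sup P(|\check p/p-1|>n^{-\beta})\ge1/2$.*

*(ii) If $K>K^*$, then $\liminf_n\inf\sup P(\check p/p\notin[n^{-c},n^c])\ge1/2$ for some $c>0$.*

**Remark 1.1.** For $d=0$, $K^*$ is the larger of $1$ and the bound in (1). For $d>0$ it exceeds both, whatever $g$ is. For locating the endpoints, an extreme path is worth $n^b$ independent observations. As an example take $D=1$ and $H=r=1/2$. The values of $K^*$ are:

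| | fixed grid | $n$ sites | $n^2$ sites |
|---|---|---|---|
| $g=1/4$ | $3/2$ | $9/4$ | $3$ |
| $g=1$ | $1$ | $5/4$ | $3/2$ |

**Remark 1.2.** The fractional Brownian field satisfies Condition 3, since its second differences have correlations $O((1+N|u-u'|)^{2H-4})$.

Condition 2 holds for $Y=U+V$ if $V$ satisfies Condition 3 and $U$ is independent of $V$, with density $e^{-t}(c_0+O(e^{-rt}))$ on $\mathbb R$. Indeed, the error is at most a constant times $e^{-ry}\int e^{-(1+r)t}P(\max V>-t)\,dt$.

It also holds with $r\le1$ for the pointwise maximum of a Poisson process with intensity $\nu$. The expected number of points $f$ with $\max f>y$ that fail to dominate all other points is $O(\int_{\max f>y}e^{-\min f}d\nu)=O(e^{-2y})$. So Brown–Resnick fields with variogram proportional to $|u|^{2H}$ and continuous generalized extreme value margins are covered, for suitable $g$ and $M$.

**Remark 1.3.** Measuring roughness by quadratic variation is classical; see Istas and Lang (1997), Chan and Wood (2004) for transformed Gaussian fields, and Robert (2020) for Brown–Resnick processes. Inference from increments of extreme paths is developed in Engelke, Malinowski, Kabluchko and Schlather (2015). Interpolation residuals appear in Gasser, Sroka and Jennen-Steinmetz (1986), and products of residuals from separate fits in Newey and Robins (2018). The lower bound $\beta_0$ is the usual univariate one (Hall and Welsh (1984); Drees (2001)).

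**Remark 1.4.** The theorems determine exponents. They do not decide consistency at $K=K^*$, and the tuning uses the constants of the class. Measurement error, smooth fields and spectral functions with zeros are not covered.

## 2 Proof of Theorem 1.1

We need two deterministic lemmas and three propositions. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-c})$ for every $c$. Polynomially many such events may be intersected. All bounds are uniform in the law, the site and the failure set, and $n$ is large.

By Dudley's entropy bound and Gaussian concentration, $\max|W|$ has a uniformly sub-Gaussian tail, and for $1/N\le t\le1$,
$$\sup_{|u-u'|\le t}|W(u)-W(u')|\le t^H\log n\quad\text{w.h.p.}\tag{6}$$
By Hölder's inequality $\max|V|$ also has a uniformly sub-Gaussian tail. Hence $\nu(\min f>0)$, $\nu(\max f>0)$ and $c_s:=\nu(f(s)>0)$ are bounded away from $0$ and $\infty$. The substitution $z=t+V(s)$ gives
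$$\nu(f(s)\in dz,\ f-f(s)\in B)=e^{-z}dz\cdot c_0E\big[\pi(W)e^{W(s)}1_{\{W-W(s)\in B\}}\big].\tag{7}$$

The margins normalized at a level $y$, and their limits, are
$$\Gamma_u(z)=\frac{G_u(y+z)-G_u(y)}{A(u)e^{\gamma(u)y}},\qquad\Gamma_u^0(z)=\int_0^ze^{\gamma(u)t}dt.$$
If $y=\log(n/k)+O(1)$, then on $[-1,1]$ both have bounded derivatives up to order $q$, and
$$\Gamma_u'=(\Gamma_u^0)'(1+O(\alpha)).\tag{8}$$

**Lemma 2.1.** *Let $b>0$ and $y=\log(n/k)+O(1)$, and put $v^2=\sum_{u\in\mathcal U}\operatorname{Var}\Delta_uW$. Let $Z_1,\dots,Z_{2q+2}$ be functions on $\mathbb I$ whose values $z_i=Z_i(s)$ are $O(\eta)$ and at least $c\eta$ apart, for a constant $c>0$. Suppose that for all $i,j$,*
$$|Z_i(u)-z_i|\le\omega\ \text{ if }|u-s|\le2h,\qquad|Z_i(u)-Z_i(u')|\le\delta\log n\ \text{ if }|u-u'|\le1/N,\tag{9}$$
$$\Big|\sum_{u\in\mathcal U}\Delta_uZ_i\,\Delta_uZ_j-v^21_{\{i=j\}}\Big|\le\omega v^2.\tag{10}$$
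*Let $R$ and $R^0$ be the statistic $R(0)$ computed from the paths $\Gamma_u(Z_i(u))$ and $\Gamma_u^0(Z_i(u))$ respectively. Then*
$$R^0=v\big(1+O(\omega\eta^{-1}\log^2n)\big),\qquad R-R^0=O(v\alpha\log^2n).$$

*Proof.* By (2), $(hN)^D\ge n^{b-o(1)}$, so $1/N\le h$. All values $Z_i(u)$ that enter the statistic therefore lie in an interval $I\ni0$ of length $O(\eta)$, and at each site they are at least $c\eta/2$ apart. The first two steps below apply to both $\Gamma$ and $\Gamma^0$.

*Alignment.* The polynomial $P_u$ interpolates $F=\Gamma_s\circ\Gamma_u^{-1}$ at $a$ nodes, with errors $O(\omega)=O(\eta^a)$ in the values. For $i<a$, exact interpolation reproduces $F^{(i)}$ on $\Gamma_u(I)$ up to $O(\eta^{a-i})$. The errors in the values add $O(\omega\eta^{-i})$, which is of the same order. Higher derivatives of $P_u$ vanish. Hence $\tilde\Gamma_u=P_u\circ\Gamma_u$ has bounded derivatives up to order $q$ on $I$, and
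$$\tilde\Gamma_u'=\Gamma_s'+O(\omega/\eta)\text{ on }I,\qquad\tilde\Gamma_u(Z_i(u))=\Gamma_s(z_i)+O(\omega).\tag{11}$$

*Residuals.* Let $w_t(u)=1$. For $i\le q$, let $-w_i(u)$ be the Lagrange weight of the node $\tilde\Gamma_u(Z_i(u))$ at the point $\tilde\Gamma_u(Z_t(u))$. These weights are products of bounded ratios of differences between nodes. The maps $\tilde\Gamma_{u^\pm}\circ\tilde\Gamma_u^{-1}$ have bounded $q$-th derivatives, so the remainder formula for interpolation gives $\sum_iw_i(u)\tilde\Gamma_{u^\pm}(Z_i(u))=O(\eta^q)$. Consequently
$$e_{ut}=\sum_\pm\sum_iw_i(u)\big[\tilde\Gamma_{u^\pm}(Z_i(u^\pm))-\tilde\Gamma_{u^\pm}(Z_i(u))\big]+O(\eta^q),\tag{12}$$
where $i$ runs over $\{1,\dots,q,t\}$.

By (11), $w_i(u)=w_i+O(\omega/\eta)$, where the $w_i$ are the weights for the nodes $\Gamma_s(z_i)$. They do not depend on $u$. Using (9), (11) and the mean value theorem,
$$e_{ut}=\sum_iw_i\Gamma_s'(z_i)\Delta_uZ_i+O(\delta\omega\eta^{-1}\log n).$$
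The same formula holds for $e'_{ut}$ with index set $\{q+1,\dots,2q,t\}$. The two index sets share only $t$. Since $v^2\ge|\mathcal U|\delta^2/M$, (9) and (10) give
$$Q_t=v^2\big(\Gamma_s'(z_t)^2+O(\omega\eta^{-1}\log^2n)\big).\tag{13}$$
Now $(\Gamma_s^0)'=1+\gamma(s)\Gamma_s^0$, and the final linear extrapolation has bounded coefficients. This proves the first assertion.

*Comparison.* By (8), replacing $\Gamma^0$ by $\Gamma$ multiplies every increment over a subinterval of $I$ by $1+O(\alpha)$. Lagrange's formula writes $P_u'(\Gamma_u(z))$ as a fixed finite sum of products of bounded ratios of such increments; here we use $\Gamma_s(z_i)=\Gamma_s(z_i)-\Gamma_s(0)$. Thus $\tilde\Gamma_u'$, which is close to one, changes by a factor $1+O(\alpha)$.

The same is then true of each weight and each bracket in (12). Since $\eta^q\le\delta\alpha$, the residuals change by $O(\alpha\delta\log n)$, and $Q_t$ changes by $O(v^2\alpha\log^2n)$. By (13), $Q_t\sim v^2$. The coefficients of the final extrapolation change by $O(\alpha)$. The second assertion follows. □

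**Lemma 2.2.** *If two distribution functions $F,F'$ give mass more than $3/4$ to the same interval of length $\ell$, then their midmeans lie in that interval and*
$$|\mathfrak m(F)-\mathfrak m(F')|\le2\ell\sup|F-F'|.$$
*Moving each point of a sample by at most $t$ changes its midmean by at most $t$.*

*Proof.* The quantiles of orders in $[1/4,3/4]$ lie in the interval. So $\int_{1/4}^{3/4}|F^{-1}-F'^{-1}|$ is at most the area between the graphs of $F$ and $F'$ over it. For the last statement, each order statistic moves by at most $t$. □

**Proposition 2.1.** *Put $y_j=G_s^{-1}(x_j)$. W.h.p., for all $s\in\mathbb T$ and $j=1,2,3$,*
$$y_j=\log\frac{nc_s}{2k}-(3-j)\log2+O(k^{-1/2}\log n+\alpha),$$
*and the Pickands ratio is $2^{\gamma(s)}+O(k^{-1/2}\log n+\alpha)$. The same holds for $k_0$, with error $O(n^{-\beta_0}\log n)$.*

*Proof.* Condition 2 gives $P(Y(s)>y)=e^{-y}(c_s+O(e^{-ry}))$. Apply Bernstein's inequality to the numbers of exceedances at the two ends of the asserted range for $y_j$. The statement on the ratio follows from (8). □

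**Proposition 2.2.** *W.h.p., for all $s\in\mathbb T$,*
$$\lambda=e^{\gamma(s)(y_3-y_2)}+O(n^{-\sigma+\varepsilon}),\tag{14}$$
*and at all sites with $\gamma(s)\le-\varepsilon/2$,*
$$\hat\theta(s)-\theta(s)=O\big(A(s)(n/k)^{\gamma(s)}n^{-\sigma+\varepsilon}\big).\tag{15}$$

*Proof.* For $b=0$, (14) follows from Proposition 2.1. Let $b>0$. The error of a single cluster need not be centred. We show that its distribution is nearly the same at both levels, so that the bias cancels in $\lambda$.

*Ideal clusters.* Put $\eta_*=-\eta\Gamma_s^0(-\log2)$ and $I_i=(\Gamma_s^0)^{-1}(\eta_*[2i,2i+1])$. An ideal cluster consists of independent $Z_i$, each distributed as $\nu$ conditioned on $f(s)\in I_i$. Its values $z_i$ are as required in Lemma 2.1. We claim that (9) and (10) hold w.h.p.

First take independent copies of $W$. Then (9) follows from (6). The expression inside the absolute value in (10) is a centred quadratic polynomial in Gaussian variables, with variance at most
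$$2\sum_{u,u'\in\mathcal U}\operatorname{Cov}(\Delta_uW,\Delta_{u'}W)^2=O(|\mathcal U|\delta^4\log n).$$
As $|\mathcal U|\ge n^{b-o(1)}$, its standard deviation is at most $v^2n^{-b/2+o(1)}$. Such a polynomial exceeds $t\ge2$ standard deviations with probability at most $e^{-ct}$ (Janson (1997), Theorem 6.7). This gives (10).

Both events depend only on increments. By (7), the increments of an ideal cluster are obtained from these Gaussian ones by a density with a uniformly bounded moment of some order greater than one. Hölder's inequality proves the claim.

Let $F$ be the distribution of $R^0/v$ for an ideal cluster. It does not depend on $j$. By Lemma 2.1 it is concentrated w.h.p. on $[1-\omega',1+\omega']$, where $\omega'=O(\omega\eta^{-1}\log^2n)$. In particular $\mathfrak m(F)\to1$.

*Actual clusters.* Condition on a first half of the sample for which Proposition 2.1 holds, and fix $j\in\{2,3\}$. Extend the second half to an infinite i.i.d. sequence. The first $m$ paths in each of the disjoint intervals (3) are independent and have the corresponding conditional laws. W.h.p. all of them are observed, because each interval has expected count of order $k\eta$, while $m\le k\eta^2$.

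Normalize at $y_j$ and put $Z=Y-y_j$. The statistic $R(x_j)$ is unchanged by increasing affine transformations at sites other than $s$. An increasing affine transformation at $s$, applied also to $x_j$, multiplies it by the slope. Hence
$$R(x_j)=A(s)e^{\gamma(s)y_j}R,$$
with $R$ as in Lemma 2.1.

By Proposition 2.1 and (8), condition (3) says that $Z(s)$ lies in an interval whose endpoints differ from those of $I_i$ by $O(\eta(k^{-1/2}\log n+\alpha))$. Also $\nu(f(s)\in I_i)\asymp\eta$. By Condition 2 and (7), the total variation distance between an actual and an ideal cluster is $O(k^{-1/2}\log n+\alpha/\eta)$.

Couple the $m$ clusters independently with ideal ones. By Hoeffding's inequality, w.h.p. they coincide except for a fraction $O(\zeta)$, where
$$\zeta=\alpha/\eta+m^{-1/2}\log n\to0.$$
Moreover, w.h.p. all the ideal clusters satisfy (9) and (10).

For the coinciding clusters replace $R/v$ by $R^0/v$. By Lemmas 2.1 and 2.2, this changes the midmean by $O(\alpha\log^2n)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the resulting empirical distribution function is w.h.p. within $O(\zeta)$ of $F$. Lemma 2.2 now gives
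$$\hat R_j=A(s)e^{\gamma(s)y_j}v\,\big(\mathfrak m(F)+O(\alpha\log^2n+\omega'\zeta)\big).$$
Since $\omega\le\eta^2$ and $\eta^{-4}\le n^\varepsilon$, the error term is
$$O\big((\alpha+n^{-b/2}k^{-1/2}\eta^{-3})\log^3n\big)=O(n^{-\sigma+\varepsilon}).$$
Taking the ratio for $j=3$ and $j=2$ proves (14).

*The endpoint.* If $\gamma(s)<0$, Condition 1 gives
$$\theta(s)-G_s(y)=\frac{A(s)}{|\gamma(s)|}e^{\gamma(s)y}(1+O(e^{-ry})).\tag{16}$$
By (4), $\theta-\hat\theta=[\theta-x_3-\lambda(\theta-x_2)]/(1-\lambda)$. When $\gamma(s)\le-\varepsilon/2$ the denominator is bounded away from zero, so (14) and (16) give (15). □

**Proposition 2.3.** *Let $y_0=\log(n/k_0)$ and $\rho_n=n^{-(\beta+\beta_1)/2}$. If $\varepsilon$ is small enough, then w.h.p. every $T_s$ is increasing and*
$$G_s(y+j\log2-\rho_n)\le T_s^jG_s(y)\le G_s(y+j\log2+\rho_n)\tag{17}$$
*for all $s\in\mathbb T$, all $|y-y_0|\le\varepsilon\log n$, and all integers $j\ge0$ with $y_0+j\log2\le(K+\varepsilon)\log n$.*

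*Proof.* We omit $s$. Write $O^*$ for a quantity that is $O(n^{-\beta_1+c\varepsilon})$, where $c$ depends only on $g,r,K,M$. For small $\varepsilon$ such quantities are $o(\rho_n)$. Note that $j=O(\log n)$.

Suppose first that $\tilde\lambda\le2^{-\varepsilon}$. Then $\gamma\le-\varepsilon/2$ by Proposition 2.1. Let $y_0-2\varepsilon\log n\le y'\le(K+3\varepsilon)\log n$. We have $(n/k)^\gamma e^{-\gamma y'}\le n^{g(K-1+\kappa+3\varepsilon)}$, so (15) and (16) yield
$$\hat\theta-G(y')=\frac A{|\gamma|}e^{\gamma y'}(1+O^*).\tag{18}$$
Hence $\lambda_0=2^\gamma(1+O^*)$. The map $T$ fixes $\hat\theta$, and therefore
$$\hat\theta-T^jG(y)=\lambda_0^j(\hat\theta-G(y))=\frac A{|\gamma|}e^{\gamma(y+j\log2)}(1+O^*).$$
Comparison with (18) at $y'=y+j\log2\pm\rho_n$ gives (17).

Otherwise $\gamma\ge-2\varepsilon$ and $\lambda_0=\tilde\lambda=2^\gamma(1+O^*)$. Put $x=G(y)$. By Condition 1, the margins normalized at the level of $x_2^0$ differ from $\Gamma^0$ by $O^*$ on $|z|\le2\varepsilon\log n$. Use Proposition 2.1 and the identity $\Gamma^0(z+\log2)=\Gamma^0(\log2)+2^\gamma\Gamma^0(z)$ to get
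$$Tx-x=A\Gamma^0(\log2)e^{\gamma y}(1+O^*).$$
Since $T^{i+1}x-T^ix=\lambda_0^i(Tx-x)$, both this increment and $G(y+(i+1)\log2)-G(y+i\log2)$ equal $A\Gamma^0(\log2)e^{\gamma(y+i\log2)}(1+O^*)$. Sum over $i<j$ and use $\gamma\ge-2\varepsilon$:
$$T^jG(y)-G(y+j\log2)=Ae^{\gamma(y+j\log2)}O^*.$$
By Condition 1 this implies (17). In both cases $\lambda_0>0$. □

*Proof (of Theorem 1.1).* Put $y^*=\log(1/p)$ and
$$S=\{f\in C(\mathbb I):(G_s(y^*+f(s)))_{s\in\mathbb T}\in C\}.$$
This set is increasing and $P(Y-y^*\in S)=p$.

For a large constant $B_0$, the constant function $B_0$ belongs to $S$ and $-B_0$ does not. Indeed, otherwise $p\le P(\max Y>y^*+B_0)$ or $p\ge P(\min Y>y^*-B_0)$, and Condition 2 excludes both. In particular $S\subset\{\max f>-B_0\}$. Applying Condition 2 to $S+B_0$ gives first $\nu(S)=1+O(n^{-r})$, and then
$$P(Y-y\in S)=e^{-y}(1+O(n^{-\beta_0}))\qquad\text{for }y=y_0+O(1).\tag{19}$$

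Work on the event of Proposition 2.3. Put $t_j=y_0+j\log2-y^*$, so that $t_0\to-\infty$, and let $B_1\ge2$ be a constant.

If $t_j<-B_1$, then by monotonicity and (17), $T^jX_i\in C$ implies $\max Y_i>y_0+B_1-B_0-1$. For large $B_1$ the expected number of such paths is at most $k_0/2$. Thus w.h.p. $\mathcal N_j<k_0$ for all these $j$.

If $|t_j|\le B_1$, put $B_2=B_0+B_1+1$ and consider the inequalities
$$1_{\{Y_i-y_0+t_j-\rho_n\in S\}}\le1_{\{T^jX_i\in C\}}\le1_{\{Y_i-y_0+t_j+\rho_n\in S\}}.\tag{20}$$
By monotonicity and (17), all three indicators vanish if $\max Y_i\le y_0-B_2$, and all equal one if $\min Y_i\ge y_0+B_2$. For any other path with $\max Y_i-\min Y_i\le\frac\varepsilon2\log n$, (17) applies at every site and gives (20).

By Condition 2 and the sub-Gaussian tail of $\max|V|$, the remaining paths have probability $O(n^{-\beta_0}k_0/n)$. W.h.p. there are $O(n^{-\beta_0}k_0)$ of them. Now (19), (20) and Bernstein's inequality give, w.h.p.,
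$$\mathcal N_j=k_0e^{t_j}(1+O(\rho_n))=n2^jp\,(1+O(\rho_n)).$$
Some $t_j$ lies in $[1,2]$, so $|t_J|\le B_1$. Hence $\hat p_n/p=1+O(\rho_n)$ w.h.p., and $\rho_n=o(n^{-\beta})$. □

## 3 Proof of Theorem 1.2

We need one lemma and two propositions. Let $W$ be the fractional Brownian field on $\mathbb R^D$, with $W(0)=0$ and $E(W(u)-W(u'))^2=|u-u'|^{2H}$. Let $U$ be an independent standard exponential variable. The reference law $P_0$ has
$$Y=U+W,\qquad G_s(y)=-e^{-gy}.$$
It belongs to $\mathcal P_q$ by Remark 1.2.

In this section put
$$s_0=(1,\dots,1),\qquad h=\tfrac12N^{-D/(2H+D)},\qquad L=N^{2HD/(2H+D)}.$$
Then $hN\ge1/2$ and $(hN)^D\asymp h^{-2H}\asymp L$. Fix a smooth $\psi_0$ with values in $[0,1]$, supported in $\{|s|<1/2\}$, with $\psi_0(0)=1$.

Let $\Sigma$ be the covariance matrix of $W$ on $\mathbb T\setminus\{0\}$. Write $|f|_\Sigma^2=f^\top\Sigma^{-1}f$ for the restriction of a function $f$ to these sites. For smooth compactly supported $f$ with $f(0)=0$,
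$$|f|_\Sigma^2\le c\|f\|^2,\qquad\|f\|^2:=\int|\zeta|^{2H+D}|\hat f(\zeta)|^2d\zeta.\tag{21}$$
To see this, put $\Phi(\zeta)=\sum_sa_s(e^{i\zeta\cdot s}-1)$. Up to constants, $\operatorname{Var}\sum a_sW(s)=\int|\Phi|^2|\zeta|^{-2H-D}d\zeta$ and $\sum a_sf(s)=\int\Phi\hat f$. The Cauchy–Schwarz inequality gives (21), and the first formula shows that $\Sigma$ is invertible.

**Lemma 3.1.** *Let $f$ be a continuous random field that vanishes for $|s-s_0|\ge h$ and satisfies $E(f(s)-f(s'))^2\le|s-s'|^{2H}$ for all $s,s'\in\mathbb R^D$. Then $E|f|_\Sigma^2=O(L)$.*

*Proof.* For all $t$ we have $E\int(f(s+t)-f(s))^2ds=O(h^D|t|^{2H})$. Average over $|t|\le1/x$ and use Plancherel's identity to get
$$E\int_{|\zeta|>x}|\hat f|^2=O(h^Dx^{-2H}),\qquad x>0.$$
Let $\bar f$ be the convolution of $f$ with the probability density proportional to $\psi_0(N\cdot)$. Since $\hat\psi_0$ decays rapidly,
$$E\|\bar f\|^2\le cE\int(|\zeta|\wedge N)^{2H+D}|\hat f|^2=O\Big(h^D\int_0^Nx^{D-1}dx\Big)=O(L).$$

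For $s\in N^{-1}\mathbb Z^D$ put $a_s=f(s)-\bar f(s)$. Then $Ea_s^2=O(N^{-2H})$, and only $O(L)$ of the $a_s$ can be nonzero. Let $\tilde f=\sum_sa_s\psi_0(N(\cdot-s))$. Its summands have disjoint supports, so
$$\int|\zeta|^{2j}|\hat{\tilde f}|^2=O\Big(N^{2j-D}\sum a_s^2\Big)\qquad(j=0,3).$$
Hölder's inequality gives $\|\tilde f\|^2=O(N^{2H}\sum a_s^2)$, which has expectation $O(L)$. Finally, $\bar f+\tilde f$ agrees with $f$ on the lattice, and in particular vanishes at $0$. Apply (21). □

**Proposition 3.1.** *Let $K_1>K^*$ and $\vartheta=n^{-gK_1}$. Put*
$$y_-=\Big(\frac{1+b}{1+2r}+\varepsilon\Big)\log n,\qquad\psi(s)=\psi_0\Big(\frac{s-s_0}h\Big).$$
*Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. Let $P_1$ have the same $Y$ as $P_0$, and margins*
$$G_s(y)=-e^{-gy}+\vartheta\psi(s)\chi(y-y_-).$$
*If $\varepsilon>0$ is small enough, then $P_1\in\mathcal P_q$ for large $n$, and the total variation distance between the recorded samples under $P_0$ and $P_1$ tends to zero.*

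*Proof.* The remainder in Condition 1 is $\xi_s(y)=\vartheta\psi(s)\chi'(y-y_-)e^{gy}/g$. It vanishes outside $[y_-,y_-+1]$. For small $\varepsilon$, (2) gives $\vartheta e^{(g+r)y_-}\to0$. Hence $P_1\in\mathcal P_q$.

Put $y_+=(1+\varepsilon)\log n$. With probability tending to one no $Y_i$ exceeds $y_+$ anywhere on $\mathbb I$. We may therefore replace $\chi(y-y_-)$ by
$$\bar\chi(y)=\chi(y-y_-)-\chi(y-y_+).$$
If $b=2r$ then $\bar\chi=0$ and we are done. Assume $b<2r$, so that $L=n^{b+o(1)}$.

For $0\le\tau\le1$ let $G_s^\tau(y)=-e^{-gy}+\tau\vartheta\psi(s)\bar\chi(y)$. For small $\varepsilon$ we have $\vartheta e^{gy_+}\to0$, so these maps are increasing diffeomorphisms from $\mathbb R$ onto $(-\infty,0)$. Put
$$F(x,y)=\frac{\vartheta x\bar\chi(y)e^{gy}}{g+\tau\vartheta x\bar\chi'(y)e^{gy}},\qquad f(s)=\frac{\partial_\tau G_s^\tau}{\partial_yG_s^\tau}(Y(s))=F(\psi(s),Y(s)).$$
For $0\le x\le1$, $F$ and each of its partial derivatives are $O(\phi(y))$, where $\phi(y)=\vartheta e^{gy}1_{[y_-,y_++1]}(y)$. Let $\mathcal E=\int\phi(y)^2e^{-y}dy$. Then $E\phi(U+w)^2\le e^w\mathcal E$ for every real $w$.

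The observation at the origin determines $U$ and does not depend on $\tau$. Given $U$, the change of variables formula shows that the score of one recorded field with respect to $\tau$ is
$$f^\top\Sigma^{-1}W-\sum_{s\in\mathbb T}\partial_yF(\psi(s),Y(s)).$$
Gaussian integration by parts gives, for a smooth bounded vector field $f$ with bounded derivatives,
$$E(f^\top\Sigma^{-1}W-\operatorname{div}f)^2=E|f|_\Sigma^2+E\operatorname{tr}((\nabla f)^2).$$
Here $\nabla f$ is diagonal, and only $O(L)$ sites contribute to it. So the Fisher information is
$$I(\tau)=E|f|_\Sigma^2+O(L\mathcal E).$$

Write $f=f_1+f_2$ with $f_1(s)=F(\psi(s),Y(s_0))$. By (21) and scaling, $E|f_1|_\Sigma^2=O(h^{-2H}\mathcal E)=O(L\mathcal E)$.

To bound $f_2$, note that $|\Phi'|\le\phi$ implies, by the Cauchy–Schwarz inequality,
$$E(\Phi(U+w)-\Phi(U+w'))^2\le(w-w')^2e^{w\vee w'}\mathcal E.$$
Thus $E(\Phi(Y(s))-\Phi(Y(s')))^2=O(\mathcal E|s-s'|^{2H})$ for $s,s'$ in a bounded set. This gives $Ef_2(s)^2=O(\mathcal Eh^{2H})$ for all $s$. For $|s-s'|\le h$ write
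$$f_2(s)-f_2(s')=F(\psi(s),Y(s))-F(\psi(s),Y(s'))+\int_{\psi(s')}^{\psi(s)}\big[\partial_xF(x,Y(s'))-\partial_xF(x,Y(s_0))\big]dx.$$
This vanishes unless both points are within $2h$ of $s_0$. Its second moment is
$$O\big(\mathcal E|s-s'|^{2H}+\mathcal E(|s-s'|/h)^2h^{2H}\big)=O(\mathcal E|s-s'|^{2H}).$$
For $|s-s'|>h$ the same bound follows from that for $Ef_2(s)^2$. Lemma 3.1 gives $E|f_2|_\Sigma^2=O(L\mathcal E)$.

Therefore $I(\tau)=O(L\mathcal E)$. The squared Hellinger distance between the ends of the family is at most $\frac14\int_0^1I(\tau)d\tau$. For the whole sample it is $O(nL\mathcal E)$. Bounding the integrand of $\mathcal E$ by its values at the two ends, we obtain
$$nL\mathcal E\le n^{-2gK_1+O(\varepsilon)+o(1)}\max\big\{n^{2(g+r)(1+b)/(1+2r)},\,n^{2g+b}\big\}=n^{2g(K^*-K_1)+O(\varepsilon)+o(1)}.$$
This tends to zero for small $\varepsilon$. □

**Proposition 3.2.** *Let $\tau_n=n^{-\beta_0}/\log n$ and $\bar y=(\log n)/(1+2r)$. Obtain $P_2$ from $P_0$ by multiplying the density of $U$ by $1+\tau_n$ above $\bar y$, and by the normalizing constant below $\bar y$. Then $P_2\in\mathcal P_q$ for large $n$, and the total variation distance between the samples tends to zero.*

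*Proof.* As $\tau_n\le e^{-r\bar y}$, the new density is $e^{-t}(1+\tau_n+O(e^{-rt}))$ on $\mathbb R$, and Remark 1.2 applies. The $\chi^2$-distance between the two laws of $U$ is $O(\tau_n^2e^{-\bar y})=o(1/n)$. □

*Proof (of Theorem 1.2).* It suffices to find a failure set and two laws whose samples are asymptotically indistinguishable, such that no number meets the required accuracy for both probabilities.

Suppose $\beta(K)=\beta_0$. Take $C=\{x:x(0)>-n^{-gK}\}$. Its probabilities under $P_0$ and $P_2$ are $n^{-K}$ and $(1+\tau_n)n^{-K}$. This proves (i) in this case.

Now suppose $g(K^*-K)<\beta_0$. Then $K>(1+b)/(1+2r)$. This is clear if $b<2r$; if $b=2r$, it follows from $g(K^*-1)=r>\beta_0$. Take $C=\{x:x(s_0)>-n^{-gK}\}$, and choose $\varepsilon$ so small that $y_-/\log n<\min(K,K_1)$.

With $c_1=Ee^{W(s_0)}>1$ we have $P(Y(s_0)>y)=c_1e^{-y}(1+O(e^{-cy^2}))$. Up to relative errors smaller than every power of $n$,
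$$P_0(C)=c_1n^{-K},\qquad P_1(C)=c_1\big(n^{-gK}+n^{-gK_1}\big)^{1/g}.$$
Both lie in $[n^{-K},M/n]$. For (i), choose $K_1>K^*$ with $g(K_1-K)<\beta$; then $P_1(C)/P_0(C)-1\asymp n^{-g(K_1-K)}$. For (ii), choose $K^*<K_1<K$; then $P_1(C)/P_0(C)\sim n^{K-K_1}$. Proposition 3.1 completes the proof. □

## 4 Result in function space

*Example.* Ferreira, de Haan and Lin (2005) consider a continuously recorded blood pressure and a critical level that has never been reached. After a change of sign the failure set is $\{x:\max x>\text{level}\}$. Such a quantity has a finite endpoint, and nothing guarantees that its extreme value index stays above $-1/2$.

Suppose now that the whole fields $X_i$ are observed. Failure sets are open increasing subsets of $C(\mathbb I)$, and Conditions 1–3 are unchanged. Put $b=2r$, so that
$$K^*=1+\frac rg,\qquad\beta(K)=\min\Big\{\frac r{1+2r},\ r-g(K-1)\Big\}.\tag{22}$$

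Choose an auxiliary grid with $N=\lceil n^{d/D}\rceil$, where $d$ is so large that $2Hd/(2H+D)\ge2r$ and $\delta\le n^{-2r}$. On the grid compute $x_j$, $\lambda$ and the clusters as before.

For any other site $s'$, let $s$ be a nearest grid point. For each cluster belonging to $x_j$ at $s$, let $\Pi$ be the polynomial of degree less than $q$ through $(X^i(s),X^i(s'))$, $i\le q$. Let $x_j'$ and $\mu_j$ be the midmeans of $\Pi(x_j)$ and $\Pi'(x_j)$. Define $\hat\theta(s')$ by (4), using $x_2'$, $x_3'$ and $\lambda'=\lambda\mu_3/\mu_2$.

Define $T_{s'}$ from $\hat\theta(s')$ and the order statistics $x_j^0$ at $s'$, and define $\hat p_n$ by (5). Since $T^jX_i$ need not be continuous, it is counted when it dominates some element of $C$.

**Theorem 4.1.** *For fully observed fields, Theorems 1.1 and 1.2 hold with this estimator and with $K^*$ and $\beta(K)$ given by (22). In particular, under Conditions 1–3 with $q$ sufficiently large, failure probabilities $n^{-K}$ are estimated with vanishing relative error whenever $1\le K<1+r/g$, for every $g>0$.*

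The proof needs one more proposition.

**Proposition 4.1.** *W.h.p., the assertions of Proposition 2.1 for $k_0$ hold at all sites of $\mathbb I$, and (15) holds at all sites with $\gamma\le-\varepsilon/2$.*

*Proof.* Consider the cell of points nearest to a grid point $s$. They lie within $1/N$ of $s$. By Condition 2, (6) and (7), the minimum and the maximum of $Y$ over the cell both have tail
$$e^{-y}\big(c_s+O(\delta\log n+e^{-ry})\big).$$
Likewise $c_{s'}=c_s+O(\delta\log n)$ throughout the cell. The order statistics at $s'$ lie between those of the cell minima and those of the cell maxima. The proof of Proposition 2.1 applies to these, which gives the first assertion.

In the proof of Proposition 2.2 we saw that w.h.p. more than three quarters of the actual clusters satisfy (9). Take such a cluster and normalize at $y_j$. Then $\Pi$ interpolates $\Gamma_{s'}\circ\Gamma_s^{-1}$ with errors $O(\delta\log n)$, simultaneously for all $s'$ in the cell. Since $\eta^{q-1}+\delta\eta^{-1}\log n=O(\alpha)$, its value and derivative at zero are $O(\alpha)$ and $1+O(\alpha)$. Returning to the original units and using Lemma 2.2,
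$$x_j'=G_{s'}(y_j)+O\big(\alpha A(s')e^{\gamma(s')y_j}\big),\qquad\mu_j=\frac{A(s')e^{\gamma(s')y_j}}{A(s)e^{\gamma(s)y_j}}(1+O(\alpha)).$$
By (14), $\lambda'=e^{\gamma(s')(y_3-y_2)}+O(n^{-\sigma+\varepsilon})$. The last step in the proof of Proposition 2.2 now gives (15) at $s'$. □

*Proof (of Theorem 4.1).* The proof of Proposition 2.3 uses only the assertions extended in Proposition 4.1. Hence (17) holds w.h.p. on all of $\mathbb I$.

The proof of Theorem 1.1 now applies with $\mathbb T$ replaced by $\mathbb I$. It only compares $T^jX_i$ with continuous lower and upper bounds. If the lower bound is in $C$, the path is counted. If the path is counted, the upper bound is in $C$.

For the lower bounds, Proposition 3.2 compares the laws of $(U,W)$, so it holds for whole fields. In Proposition 3.1 with $b=2r$, the two samples of whole fields coincide with probability tending to one. The proof of Theorem 1.2 is therefore unchanged. □
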